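# A rescaling method for singularly perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs with $m$ independent equations and $n$ nonnegative variables whose coefficients are real polynomials of degree at most $p$ in a small parameter. Filar, Altman and Avrachenkov proved that, under boundedness and non-degeneracy assumptions, a simplex method on Laurent series reaches an asymptotically optimal basis in finitely many steps. We show, without these assumptions, that such a basis can be found, whenever one exists, from strictly complementary solutions of at most $24\rho+4$ ordinary real linear programs. Each has at most $m+1$ equations and $n+1$ variables. The number $\rho\le(m+1)p$ measures the range of orders in an optimal primal-dual pair and need not be known in advance. All other work takes $\tilde O(m^3np)$ arithmetic operations. The method rests on the fact that a majority vote of suitably rescaled real programs gives the optimal partition of the perturbed program.

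**Key words.** asymptotic linear programming, singular perturbations, optimal partition, Laurent series

**AMS subject classifications.** 90C05, 90C31, 68Q25

## 1 Introduction

We consider the linear program

$$\min_x\{c(\varepsilon)x\}\quad\text{subject to}\quad A(\varepsilon)x=b(\varepsilon),\quad x\ge0, \tag{1}$$

where $A$ is an $m\times n$ matrix with $m\le n$, $x$ and $b$ are columns, and $c$ is a row. The dual constraints are $yA+s=c$, $s\ge0$. Unless stated otherwise, the data are real polynomials of degree at most $p$, where $p\ge1$, and $A(\varepsilon)$ has rank $m$ for small $\varepsilon>0$. Nothing is assumed about the program at $\varepsilon=0$.

**Definition 1** (after [8]) *A basis $B$ is* a-optimal *if, for all $\varepsilon$ in some interval $(0,\bar\varepsilon]$, the matrix $A_B$ is nonsingular, $A_B^{-1}b\ge0$ and $c-c_BA_B^{-1}A\ge0$.*

Following Jeroslow [13], we treat (1) as one program over an ordered field. We use the field $K=\mathbb R((\varepsilon))$ of formal Laurent series. The *order* of a nonzero series is the exponent of its lowest term, and the series is positive if that term has a positive coefficient. An optimal pair $(x,s)$ is *strictly complementary* if $x_j+s_j>0$ for every $j$.

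**Definition 2** *The* spread *of a strictly complementary optimal pair over $K$ is the length of the smallest interval that contains $0$ and the orders of all nonzero entries of $x$ and $s$. The* depth $\rho$ *of a program that has an optimal solution is the least spread of such a pair.*

The next two examples show how the depth differs from the usual measures of singularity.

**Example 1** Let $A=(I,\ \varepsilon I+Z)$, where $Z$ is the nilpotent shift matrix of size $m$. Let $b=\mathbf 1$ and $c=(\mathbf 0,\mathbf 1)$. The inverse of the second block has a pole of order $m$. However, $x=(\mathbf 1,\mathbf 0)$ and $s=c$ are optimal, so $\rho=0$.

**Example 2** Consider

$$\min\{-x_2\}\quad\text{subject to}\quad x_1+x_2=1,\quad \varepsilon x_2+x_3=\varepsilon/2,\quad x\ge0 .$$

For $\varepsilon>0$ the optimal pair is $x=(1/2,1/2,0)$, $s=(0,0,1/\varepsilon)$, so $\rho=1$. Although $A(0)$ has full rank, the solution at $\varepsilon=0$ is the distant point $(0,1,0)$.

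Jeroslow [13] solved (1) by the simplex method over rational functions. Lamond [14] and Huang [12] made the pivots cheaper by using series expansions. Filar, Altman and Avrachenkov [8] gave a basis update costing $O(\bar sm^2)$ operations, where $\bar s$ is the largest pole order of a basis inverse. Their main theorem assumes that $p=1$, that the unperturbed feasible set is bounded and that the perturbed program is non-degenerate. It states that their method finds an a-optimal basis in finitely many steps, and it gives the expansion of the solution. They also outline extensions to polynomial data and unbounded feasible sets. In all these methods every pivot involves functions of $\varepsilon$, and the number of pivots has no polynomial bound.

A second line of work uses ordinary linear programs as subroutines. Pervozvanskii and Gaitsgori [19] and Avrachenkov, Burachik, Filar and Gaitsgory [2] study the limit of (1), under additional conditions, by adding constraints. For rational data one can substitute small numbers for $\varepsilon$ [4, 7], but how small they must be depends on the bit length of the data.

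The closest result known to us is due to Bresler, Guo and Polyanskiy [4, Theorem 1]. They decide whether $n$ polynomially perturbed inequalities in $m$ unknowns, with rational coefficients, are solvable near $\varepsilon=0$. Their bound is the cost of $O(m^3np^3)$ linear programs with $O(m^2p)$ variables and $O(mnp)$ constraints. They reduce (1) to this problem and ask for a better running time. For real linear programs, a strongly polynomial algorithm was recently given by OpenAI [18] and accelerated by Li, Tang and Fang [15].

Our contribution is a much smaller bound on the cost of the perturbation. For polynomial data, Theorem 2 finds an a-optimal basis, when one exists, with $O(\rho+1)$ real programs of essentially the original size. It needs only $O(mp)$ of them in all cases. The remaining work is, up to logarithmic factors, that of one Gaussian elimination over $\mathbb R(\varepsilon)$. The real programs may be solved by any algorithm that returns a strictly complementary solution. The main step is Theorem 1, which holds for arbitrary power series data, given a bound on the orders of a solution, and uses the least possible number of Taylor coefficients.

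Several ingredients come from earlier work.

- Dividing a vanishing combination of rows by $\varepsilon$ is standard in singular perturbation theory [19].
- Rescaling coordinates that are known to be small is the idea of Chubanov [5]. Reciprocal primal and dual scalings also underlie [18] and the tropical central path [1].
- Shifting and magnifying the costs resembles iterative refinement [10].
- The recursion in Proposition 1 follows Beckermann and Labahn [3], and Lemma 4 is the procedure of Megiddo [16].
- The argument in Lemma 3 is modelled on analyses of potential reduction for mean-payoff games, such as [17].

## 2 Complementary solutions and pivots

We first collect the classical facts that are needed. The basic theory of linear programming is valid over every ordered field. Program (1) has an optimal solution over $K$ exactly when it has an a-optimal basis. It is infeasible, or unbounded, over $K$ exactly when it is so for all small $\varepsilon>0$ [13].

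**(i) The optimal partition.** By the theorem of Goldman and Tucker [11], a program with an optimal solution has a strictly complementary optimal pair. The supports $P^*$ of $x$ and $N^*$ of $s$ do not depend on the pair. They form the *optimal partition*. We write the optimality conditions in homogeneous form:

$$Ax=\tau b,\qquad yA+s=\tau c,\qquad cx=yb,\qquad x,s,\tau\ge0. \tag{2}$$

For $\tau>0$ they say that $(x/\tau,s/\tau)$ is an optimal pair. In that case the third equation may be replaced by $sx=0$.

**(ii) Calls.** A *call* submits a real linear program in standard form. It receives either a strictly complementary optimal solution $(\bar x,\bar y,\bar s)$ or the answer that no optimal solution exists. Any linear programming algorithm can answer a call by solving one program of size $O(n)$: maximize $t\le1$ subject to the optimality conditions and $x_j+s_j\ge t$ for all $j$.

**(iii) Normalization.** An array is *pole-free* if its entries lie in $\mathbb R[[\varepsilon]]$. The *truncation* of a pole-free triple $(A,b,c)$ is the real program $(A(0),b(0),c(0))$. The *canonical form* of a triple for a basis $B$ is

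$$(A_B^{-1}A,\ \ A_B^{-1}b,\ \ c-c_BA_B^{-1}A).$$

To *normalize* a matrix over $K$, perform Gauss-Jordan elimination row by row, pivoting on an entry of least order in the current row and deleting zero rows. Each pivot row becomes pole-free, and earlier pivot rows remain so. The result has the same row space, is pole-free, and contains an identity matrix. In particular, its value at $\varepsilon=0$ has full row rank.

**(iv) Cost of a pivot.** We count real arithmetic operations and comparisons, and $\tilde O$ hides logarithmic factors. Polynomial multiplication, exact division and series division to $d$ terms cost $\tilde O(d)$ [9]. All our eliminations over $\mathbb R(\varepsilon)$ start, up to signs, from submatrices of

$$W=\begin{pmatrix}A&b&0\\ c&0&1\end{pmatrix}.$$

In fraction-free pivoting [6] the stored entries and their common denominator are, up to sign, minors of $W$. Their degrees are at most $(m+1)p$, so a pivot costs $\tilde O(m^2np)$.

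## 3 The rescaling method

The method repeats one transformation of a pole-free triple $(A,b,c)$, which we call a *phase*.

**A phase:**

**(a)** Submit the truncation. If it has no optimal solution, multiply $b$ and $c$ by $\varepsilon$ and submit the new truncation $(A(0),0,0)$, which has one. Let $(\bar x,\bar y,\bar s)$ be the answer, and let $P$ and $N$ be the supports of $\bar x$ and $\bar s$.

**(b)** Replace $c$ by $c-zA$, where the real row $z$ is chosen so that $c_P(0)$ becomes zero. The choice $z=\bar y$ always works; if $c(0)=0$, take $z=0$. Then multiply $(A,b)$ on the left by a real nonsingular matrix $Q$ that splits the rows into two possibly empty groups, with $A_{1P}(0)$ of full row rank and $A_{2P}(0)=0$.

**(c)** Multiply the columns of $A$ and $c$ indexed by $N$ by $\varepsilon$. Divide $c$ and the second group of rows by $\varepsilon$. The new triple is

$$A'=\begin{pmatrix}A_{1P}&\varepsilon A_{1N}\\ A_{2P}/\varepsilon&A_{2N}\end{pmatrix},\qquad b'=\begin{pmatrix}b_1\\ b_2/\varepsilon\end{pmatrix},\qquad c'=(c_P/\varepsilon,\ c_N). \tag{3}$$

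The partition $(P,N)$ need not be the optimal partition over $K$. The next lemma shows that each misplaced index lowers the order of an entry of a true solution, and that no pole is ever created.

**Lemma 1** *The triple (3) is pole-free. If $A(0)$ has full row rank, so does $A'(0)$. If (2) has a pole-free solution $(x,y,s,\tau)$ before the phase, then after the phase it has a pole-free solution with*

$$x'=(x_P,\ x_N/\varepsilon),\qquad s'=(s_P/\varepsilon,\ s_N).$$

*Here $\tau'=\tau/\varepsilon$ if two calls were made in (a), and $\tau'=\tau$ otherwise.*

PROOF: After (b) we have $c_P(0)=0$, $A_{2P}(0)=0$ and $b_2(0)=A_{2P}(0)\bar x_P=0$. Hence (3) is pole-free. Put $F_1=A_{1P}(0)$ and $F_2=A_{2N}(0)$. The truncated matrices before and after (c) are

$$\begin{pmatrix}F_1&*\\0&F_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}F_1&0\\ *&F_2\end{pmatrix}. \tag{4}$$

If the first has full row rank, so does $F_2$, and therefore so does the second.

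Now take a pole-free solution of (2). Its value at zero solves (2) for the truncation. If the truncation has no optimal solution, this forces $\tau(0)=0$. Then $(x,y,s,\tau/\varepsilon)$ is a pole-free solution for $(A,\varepsilon b,\varepsilon c)$. We may therefore assume that the truncation has the optimal solution $(\bar x,\bar y,\bar s)$.

Denote values at zero by the superscript $0$. Then

$$\bar sx^0+s^0\bar x=(c^0x^0-y^0b^0)+\tau^0(c^0\bar x-\bar yb^0)=0 .$$

All vectors on the left are nonnegative, while $\bar s_N>0$ and $\bar x_P>0$. Thus $x_N^0=0$ and $s_P^0=0$, so $x'$ and $s'$ are pole-free.

Part (b) preserves (2) if $y$ is replaced by $(y-\tau z)Q^{-1}$. Write this pole-free row as $(y_1,y_2)$. At zero, the dual equations for the columns in $P$ read $y_1^0F_1=0$. Hence $y_1^0=0$, and $y'=(y_1/\varepsilon,\ y_2)$ is pole-free. Substitution in (3) gives

$$A'x'=\tau b',\qquad y'A'+s'=\tau c',\qquad c'x'-y'b'=(cx-yb)/\varepsilon=0 .$$

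□

Next we bound the cost of a sequence of phases.

**Proposition 1** *Performing $k$ phases requires only the data modulo $\varepsilon^k$. Apart from the calls, it takes $\tilde O(km^2n)$ operations.*

PROOF: Arrange the triple as a matrix $T=\left(\begin{smallmatrix}A&b\\ c&\cdot\end{smallmatrix}\right)$. The corner entry never affects the others and is ignored. A phase replaces $T$ by $GTE$, where $\varepsilon G$ is a nonsingular polynomial matrix of degree at most one and $E$ is diagonal with entries $1$ or $\varepsilon$. Both are found from $T(0)$ and the answers to the calls in $O(m^2n)$ operations.

If $T$ is known modulo $\varepsilon^j$, then $GTE$ is known modulo $\varepsilon^{j-1}$. This proves the first claim.

The effect of $k$ phases is again of the form $GTE$, now with $\varepsilon^kG$ a polynomial matrix of degree at most $k$. We compute $G$ and $E$ recursively. Split $k=k_1+k_2$ into nearly equal parts. Obtain $(G_1,E_1)$ from $T$ modulo $\varepsilon^{k_1}$. Form $G_1TE_1$ modulo $\varepsilon^{k_2}$, and obtain $(G_2,E_2)$ from it. Return $(G_2G_1,E_1E_2)$. The products cost $\tilde O(km^2n)$ on each of the $O(\log k)$ levels of the recursion.

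□

**Theorem 1** *Let $(A,b,c)$ have entries in $\mathbb R[[\varepsilon]]$, with no condition on the rank. Suppose that (2) has a pole-free solution in which $\tau$ and all the sums $x_j+s_j$ are nonzero and have order at most $r$. Perform $2r+1$ phases. Then $P^*$ consists exactly of the indices that were placed in $P$ at least $r+1$ times.*

*The computation uses at most $3r+1$ calls and only the data modulo $\varepsilon^{2r+1}$. Under the same hypothesis, the data modulo $\varepsilon^{2r}$ do not in general determine $P^*$.*

PROOF: The pair $(x/\tau,s/\tau)$ is optimal and strictly complementary, so $x$ and $s$ have supports $P^*$ and $N^*$. Follow this solution through the phases by Lemma 1.

If $j\in P^*$, each phase with $j\in N$ lowers the order of $x_j$ by one, and the other phases leave it unchanged. Since the order stays nonnegative, there are at most $r$ phases of the first kind. The same argument applied to $s_j$ shows that an index $j\in N^*$ is placed in $P$ at most $r$ times. Applied to $\tau$, it shows that at most $r$ phases make two calls. The claim about the data modulo $\varepsilon^{2r+1}$ follows from Proposition 1.

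For the last claim, consider the two programs

$$\min\{\varepsilon^r(x_1+x_2)\}\quad\text{subject to}\quad \varepsilon^r(x_1-x_2)=\pm\varepsilon^{2r},\quad x\ge0 .$$

With the plus sign, (2) has the solution $x=(\varepsilon^r,0)$, $y=1$, $s=(0,2\varepsilon^r)$, $\tau=1$. With the minus sign, it has the solution $x=(0,\varepsilon^r)$, $y=-1$, $s=(2\varepsilon^r,0)$, $\tau=1$. Both satisfy the hypothesis. The data agree modulo $\varepsilon^{2r}$, but the optimal partitions differ.

□

**Remark 1** By Proposition 1, no rule based on $2r$ phases can replace the vote in Theorem 1. We do not claim a lower bound on the number of calls for other methods.

**Example 2 (continued)** Here $r=1$. The first phase gives $P=\{2\}$. With $z=(-1,0)$ it produces

$$\min\{x_1\}\quad\text{subject to}\quad \varepsilon x_1+x_2=1,\quad x_2+x_3=1/2,\quad x\ge0 .$$

The truncation is infeasible. The second phase gives $P=\{1\}$, and its net effect is to replace $\varepsilon x_1$ by $x_1$. The third phase gives $P=\{1,2\}$. The majority set $\{1,2\}$ is the a-optimal basis.

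Two difficulties remain. The depth is unknown, and in a degenerate program $P^*$ is not a basis. The full method deals with both.

**The rescaling method:**

**Step 0:** Normalize $A$, and let $B_0$ be the set of pivot columns. Let $(\hat A,\hat b,\hat c)$ be the canonical form for $B_0$. Choose the least $\nu\ge0$ for which $T=(\hat A,\varepsilon^\nu\hat b,\varepsilon^\nu\hat c)$ is pole-free. Set $r:=0$.

**Step 1:** Perform $2r+1$ phases, starting from $T$. Let $S$ be the set of indices placed in $P$ at least $r+1$ times, and let $J$ be its complement.

**Step 2 (basic idea):** The partition $(S,J)$ is optimal exactly when each of the spaces

$$V=\{(x_S,\tau): A_Sx_S=\tau b\},$$

$$V'=\{(s_J,\tau): s=\tau c-yA\text{ for some }y,\ \ s_S=0\}$$

contains a vector with all entries positive. We look for these two vectors.

**Step 2 (implementation):** Normalize $(A_S,-b)$ to obtain a matrix $H$ with kernel $V$.

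In the matrix $\left(\begin{smallmatrix}A&0\\ c&1\end{smallmatrix}\right)$, eliminate with pivots in the columns of $S$ until the unused rows vanish on $S$. Delete the pivot rows and the columns of $S$, and normalize what remains. This gives a matrix $H'$ with row space $V'$.

Perform up to $r+1$ phases on $(H,0,0)$, stopping if $N=\emptyset$. Do the same on $(H',0,0)$, stopping if $P=\emptyset$. If both stopping conditions are met, Lemma 3 yields positive vectors in $V$ and $V'$. Divide each by its last entry, extend by zeros to an optimal pair $(x,s)$, and go to Step 4.

**Step 3:** If $r\ge(m+1)p$, STOP; there is no a-optimal basis. Otherwise set $r:=2r+1$ and return to Step 1.

**Step 4:** Convert $(x,s)$ into an optimal basis $B$ by Lemma 4, and STOP.

We can now prove the main result. Lemmas 2, 3 and 4 are in the Appendix.

**Theorem 2** *Let the data of (1) be real polynomials of degree at most $p$, and let $A(\varepsilon)$ have rank $m$ for small $\varepsilon>0$.*

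*(i) If an a-optimal basis exists, the rescaling method finds one with at most $24\rho+4$ calls. Moreover, $\rho\le(m+1)p$.*

*(ii) Otherwise the method reports that none exists. A second run with $c=0$ decides whether (1) is infeasible or unbounded for all small $\varepsilon>0$. The two runs make at most $48(m+1)p$ calls.*

*(iii) Every submitted program has at most $m+1$ equations and $n+1$ variables. The work outside the calls is $\tilde O(m^3np)$.*

*(iv) In case (i), the same work yields a number $\bar\varepsilon>0$ such that $B$ is optimal on $(0,\bar\varepsilon]$, together with the polynomials $D=\det A_B$ and $f=Dx_B$. If $d$ is the order of $D$, then for $0<|\varepsilon|\le\bar\varepsilon$,*

$$x_B(\varepsilon)=\sum_{k\ge-d}\varepsilon^kx_B^{(k)},\qquad x_B^{(k)}=\frac1{D^{(d)}}\Big(f^{(k+d)}-\sum_{l\ge1}D^{(d+l)}x_B^{(k-l)}\Big). \tag{5}$$

*Here superscripts denote coefficients, and $x_B^{(k)}=0$ for $k<-d$.*

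PROOF: Whenever Step 2 succeeds, it produces a feasible $x$ and a dual feasible $s$ with disjoint supports. So any basis returned in Step 4 is a-optimal.

Suppose that an optimal solution exists, and take a strictly complementary pair of spread $\rho$. Multiply it by $\varepsilon^\mu$, with the least $\mu\ge0$ that makes it pole-free, and call the result $(x,s)$. Then $\mu\le\rho$, and every $x_j+s_j$ has order at most $\rho$. We have

$$\varepsilon^\mu\hat b=\hat Ax,\qquad \varepsilon^\mu\hat c=s-s_{B_0}\hat A .$$

Since $\hat A$ is pole-free, it follows that $\nu\le\mu$. Hence $(x,-s_{B_0},s,\varepsilon^{\mu-\nu})$ is a pole-free solution of (2) for $T$.

Consider a round with $r\ge\rho$. Theorem 1 gives $S=P^*$. The vectors $(x_S,\varepsilon^\mu)\in V$ and $(s_J,\varepsilon^\mu)\in V'$ are then positive and pole-free, with orders at most $r$. By Lemma 3, Step 2 succeeds. Lemma 2 gives $\rho\le(m+1)p$, so Step 3 cannot stop the method earlier.

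A round makes at most $2(2r+1)$ calls in Step 1. It makes at most $2(r+1)$ calls in Step 2, where every truncation has an optimal solution. The total is at most $6r+4$, which is $4$ if $\rho=0$. The numbers $r+1$ run through the powers of two. If $\rho\ge1$, the last of them is at most $2\rho$, so their sum is less than $4\rho$ and there are at most $24\rho$ calls. This proves (i).

If no optimal solution exists, Step 2 always fails. The same count, with $(m+1)p$ in place of $\rho$, gives at most $24(m+1)p$ calls. The run with $c=0$ obeys this bound too, and it finds a basis exactly when (1) is feasible over $K$. This proves (ii).

The sizes in (iii) are those of $T$, $H$ and $H'$. There are $O(\log(2mp))$ rounds, and $r=O(mp)$ in each. Step 0 and each round use $O(m)$ pivots over $\mathbb R(\varepsilon)$, which cost $\tilde O(m^3np)$. Expanding $T$, $H$ and $H'$ to $2r+1$ terms costs $\tilde O(m^2np)$. The phases cost $\tilde O(m^3np)$ by Proposition 1. By the formulas in Lemma 3, each vector passed to Step 4 has numerators and a common denominator of degree $O(mp)$. Lemma 4 now completes the proof of (iii).

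For (iv), compute the canonical form for $B$. This gives $D$, $f$ and the numerators of the reduced costs. For a nonzero polynomial $g$, let $g_*$ be its lowest nonzero coefficient, let $\|g\|$ be the largest modulus of a coefficient, and put $\beta(g)=|g_*|/(2\|g\|)\le1/2$. For complex $\varepsilon$ with $0<|\varepsilon|\le\beta(g)$,

$$\big|\varepsilon^{-\operatorname{ord}g}g(\varepsilon)-g_*\big|<2\|g\|\,|\varepsilon|\le|g_*| .$$

Thus $g$ has no zero in this punctured disc and keeps its sign on $(0,\beta(g)]$. Let $\bar\varepsilon$ be the least value of $\beta$ over $D$, the nonzero entries of $f$ and the nonzero numerators of the reduced costs. Then $B$ is optimal on $(0,\bar\varepsilon]$, and the Laurent series of $f/D$ converges for $0<|\varepsilon|\le\bar\varepsilon$. Comparing coefficients in $Dx_B=f$ gives the usual division recurrence (5).

□

**Remark 2** If the calls are answered by the ordinary simplex method, the whole algorithm is a pivoting method. Only $O(n+m\log(2mp))$ of its pivots involve functions of $\varepsilon$. All the others are real pivots, whose operation count does not depend on $\bar s$ or $p$.

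For the feasibility problem of [4] we obtain the following bound.

**Corollary 1** *Consider $n$ linear inequalities in $m$ unknowns whose coefficients are real polynomials of degree at most $p$. Their solvability for all small $\varepsilon>0$ can be decided with at most $24(m+1)p$ calls, each with at most $m+1$ equations and $n+1$ variables, and $\tilde O(m^3np)$ further operations.*

PROOF: Write the system as $yA\le c$ and delete dependent rows of $A$. If no row remains, inspect the signs of $c$. Otherwise the system is solvable over $K$ exactly when (1) with $b=0$ has an optimal solution. One run of the method decides this.

□

The preprint [15, Theorem 1 and Definition 2] gives a deterministic algorithm for real programs with $k$ inequalities in $l$ free variables. In $O(lk^2+k^{50})$ operations it returns a strictly complementary optimal pair or a certificate of infeasibility or unboundedness. Applied to the dual of a submitted program, it answers a call in $O(n^{50})$ operations. This is our only use of [15].

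**Corollary 2** *Under the hypotheses of Theorem 2, and with the algorithm of [15] answering the calls, an a-optimal basis is found, if one exists, in $O((\rho+1)n^{50})+\tilde O(m^3np)$ operations. The bound does not depend on the magnitudes of the coefficients.*

## 4 Generalizations

First, Theorem 1 applies to analytic perturbations, provided a bound $r$ as in its hypothesis is given. Suppose that some basis $B$ has positive basic variables and positive non-basic reduced costs for small $\varepsilon>0$. Then $P^*=B$, and the vote finds this basis from $2r+1$ Taylor coefficients.

Second, for integer data the numbers in the submitted programs can be kept short.

**Proposition 2** *Suppose that, in Theorem 2, the coefficients are integers of at most $L$ bits. With $O(m)$ additional pivots over $\mathbb R(\varepsilon)$ per phase, one can arrange that every entry of every submitted program is a quotient of integers of $O(m(L+\log(2mp)))$ bits. The bounds on the number of calls are unchanged.*

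PROOF: In Steps 1 and 2 the current matrix $A(0)$ always has full row rank. Before each phase, pass to the canonical form for a basis $B$ of $A(0)$. By (4), the union of bases of $F_1$ and $F_2$ is such a basis for the next phase.

Both $A_B$ and its inverse are pole-free. Hence this change keeps the triple pole-free and preserves the kernel and row space of $A(0)$. It also carries a pole-free solution of (2) to one with the same $x,s,\tau$. The vote in Theorem 1 and the proof of Lemma 3 are therefore unaffected.

Row operations do not change a canonical form. The current triple is thus the canonical form of the starting triple for $B$, with its entries multiplied by known powers of $\varepsilon$. It can be computed from $W$ by $O(m)$ pivots. Up to sign, each nonzero entry of its truncation is a quotient of the lowest coefficients of two minors of $W$. These are integers of modulus at most $(m+1)!\,((p+1)2^L)^{m+1}$.

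□

Finally, the vote extends to monotone linear complementarity problems, which include the optimality conditions of convex quadratic programs. Consider

$$H\binom xw=q,\qquad x,w\ge0,\qquad x^Tw=0, \tag{6}$$

where $H$ is an $n\times2n$ matrix of rank $n$. The problem is *monotone* if $x^Tw\ge0$ on the kernel of $H$. For two solutions of a monotone problem,

$$0\le(x-\bar x)^T(w-\bar w)=-x^T\bar w-\bar x^Tw ,$$

so $x^T\bar w=\bar x^Tw=0$. The solution set is therefore convex. If it is nonempty, it contains a *maximal* solution, in which the support of $\bar x$ contains the support of $x$ for every solution.

**Theorem 3** *Let $H=(-M(\varepsilon),I)$. Suppose that $M$ and $q$ are real polynomial of degree at most $p$, and that $M+M^T$ is positive semidefinite for small $\varepsilon>0$. Then one can solve (6) over $\mathbb R(\varepsilon)$, or show that it has no solution, by requesting maximal solutions of at most $4np+1$ real monotone problems of the same size and applying Theorem 2 once.*

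PROOF: If (6) is solvable, it has a solution with independent supporting columns. By Cramer's rule, its nonzero entries have orders in $[-np,np]$. After multiplying $q$ by $\varepsilon^{np}$, we may take this solution $(x,w)$ to be pole-free, with orders at most $2np$.

Since $H(0)$ has full row rank, every vector in its kernel is the value at zero of a pole-free rational vector in the kernel of $H$. Hence the truncated problem is monotone. Take a maximal solution of it, let $P$ be the support of $\bar x$, and let $N$ be the complement. Every solution of the truncated problem vanishes in the coordinates $x_N$ and $w_P$. In particular, $x_N(0)=0$ and $w_P(0)=0$.

Apply parts (b) and (c) of a phase to $(H,q,0)$, with the columns of $(x_P,w_N)$ in the role of $P$. As in Lemma 1, the new data are pole-free and the new $H(0)$ has full row rank. Dividing $x_N$ and $w_P$ by $\varepsilon$ gives a pole-free solution of the new problem. This change of variables divides $x^Tw$ by $\varepsilon$, so monotonicity is preserved.

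Repeat this $4np+1$ times, and let $S$ be the majority set. As in Theorem 1, $x_j>0$ implies $j\in S$, and $w_j>0$ implies $j\notin S$. Set $x_j=0$ for $j\notin S$ and $w_j=0$ for $j\in S$ in the original problem. What remains is a feasible linear system with sign constraints, and each of its solutions solves (6). After dependent equations are removed, Theorem 2 with $c=0$ finds one.

Consequently, if some truncated problem or the final system has no solution, then neither does (6).

□

## Appendix

Here we prove the three auxiliary results used in Theorem 2.

**Lemma 2** *If (1) has an optimal solution over $K$, then $\rho\le(m+1)p$.*

PROOF: Let $\mathcal C$ be the convex cone of all $(x,s,\tau)\ge0$ such that $Ax=\tau b$, $s-\tau c$ lies in the row space of $A$, $x_{N^*}=0$ and $s_{P^*}=0$. We exhibit elements of $\mathcal C$ whose entries are polynomials of degree at most $(m+1)p$.

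Let $x$ and $s$ be any vertices of the primal and dual optimal faces. The columns in the support of $x$ are independent. They lie among the columns with $s_j=0$, which have rank $m$. Hence $x$ and $s$ belong to a common basis $B$. By Cramer's rule, $|\det A_B|\,(x,s,1)$ is an element of the required kind.

An extreme ray of either face is generated by a vector of minimal support in the kernel or the row space of $A$. It can be scaled so that its nonzero entries are, up to sign, minors of $A$. This gives elements $(x,0,0)$ and $(0,s,0)$ of the required kind.

Both faces are generated by their vertices and extreme rays. The sum of all the elements constructed therefore has $x_{P^*}>0$, $s_{N^*}>0$ and $\tau>0$. The orders of these entries lie in $[0,(m+1)p]$. Dividing by $\tau$ gives a strictly complementary pair of spread at most $(m+1)p$.

□

**Lemma 3** *Let $H$ be pole-free, with $H(0)$ of full row rank, and perform phases on $(H,0,0)$. Let $H_k$ be the matrix after $k$ phases. Let $(P_k,N_k)$ be the partition obtained from $H_k(0)$.*

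*(i) If the kernel of $H$ contains a positive pole-free vector with all orders at most $r$, then $N_r=\emptyset$. If the row space contains such a vector, then $P_r=\emptyset$.*

*(ii) Let $(\bar x,\bar s)$ be the answer for $H_k(0)$, let $C$ be a basis of $H_k(0)$, and let $u_j$ be the number of $l<k$ with $j\in N_l$. If $N_k=\emptyset$, the vector in the kernel of $H$ with $x_j=\varepsilon^{u_j}\bar x_j$ for $j\notin C$ is positive. If $P_k=\emptyset$, the vector in the row space of $H$ with $s_j=\varepsilon^{-u_j}\bar s_j$ for $j\in C$ is positive.*

PROOF: (i) Fix $k$, write $(P,N)=(P_k,N_k)$, and let $(\bar x,\bar s)$ be the corresponding answer. A nonnegative vector in the row space of $H_k(0)$ is orthogonal to $\bar x$, so it is supported in $N$. Likewise, a nonnegative vector in the kernel is supported in $P$.

Up to row operations, $H_k(0)$ and $H_{k+1}(0)$ are the two matrices in (4), with $F_1$ and $F_2$ of full row rank. We have $F_1\bar x_P=0$. Since $\bar s_P=0$, the vector $\bar s_N$ lies in the row space of $F_2$.

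Let $s=(v_1,v_2)H_{k+1}(0)$ be nonnegative and nonzero. Then $s_N=v_2F_2$, so $(0,s_N)$ lies in the row space of $H_k(0)$. Moreover, $s_N\neq0$. Otherwise $v_2=0$ and $s_P\bar x_P=v_1F_1\bar x_P=0$, which gives $s=0$.

Similarly, let $x$ be nonnegative and nonzero, with $H_{k+1}(0)x=0$. Then $F_1x_P=0$, so $(x_P,0)$ lies in the kernel of $H_k(0)$. Moreover, $x_P\ne0$. Otherwise $F_2x_N=0$, hence $\bar s_Nx_N=0$, which gives $x=0$.

Suppose that $N_r\ne\emptyset$. Start from the dual answer for $H_r(0)$ and apply the first observation for $k=r-1,\dots,0$. We obtain nonempty supports

$$S_0\subseteq S_1\subseteq\dots\subseteq S_r,\qquad S_k\subseteq N_k .$$

So some index is placed in $N$ in all $r+1$ phases. If $x$ is a kernel vector as in the hypothesis, then $(x,0,0,1)$ solves (2). By Lemma 1, no index can then be placed in $N$ more than $r$ times, a contradiction.

If $P_r\ne\emptyset$, the second observation gives an index that is placed in $P$ in all $r+1$ phases. Let $s=-yH$ be a vector as in the hypothesis. The row $y$ is pole-free, because $H$ has a basis with a pole-free inverse. Lemma 1, applied to $(0,y,s,1)$, again gives a contradiction.

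(ii) We have $H_k=GHE$, with $G$ nonsingular over $K$ and $E=\operatorname{diag}(\varepsilon^{u_j})$. The submatrix of $H_k$ on the columns $C$ has a pole-free inverse.

If $N_k=\emptyset$, let $x'$ be the kernel vector of $H_k$ that agrees with $\bar x$ outside $C$. It is pole-free and $x'(0)=\bar x>0$, so $x=Ex'$ is positive. If $P_k=\emptyset$, let $s'$ be the vector in the row space of $H_k$ that agrees with $\bar s$ on $C$. It is pole-free and $s'(0)=\bar s>0$, so $s=s'E^{-1}$ is positive.

□

The last procedure is due to Megiddo [16]. We include it in order to bound the degrees.

**Lemma 4 (after Megiddo)** *Let $(x,s)$ be an optimal pair for (1), each vector being given by numerators and a common denominator of degree $O(mp)$. Then an a-optimal basis can be found in $\tilde O(m^3np)$ operations.*

PROOF: Let $S$ be the support of $x$. Choose a basis $B$ such that the columns in $B\cap S$ span those in $S$.

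While some $j\notin B$ has $x_j>0$, decrease $x_j$ as far as nonnegativity permits, adjusting $x_B$ to keep $Ax=b$. Only coordinates in $S$ change. If $x_j$ is still positive, exchange $j$ with a blocking basic index. This preserves the spanning property. Each move reduces the number of positive non-basic coordinates by one. After at most $n$ moves, $x$ is the basic solution for $B$ and is still complementary to $s$.

Next, while some $i\in B$ has $s_i>0$, let $t$ be the row of $A_B^{-1}A$ belonging to $i$. Replace $s$ by $s-\theta t$, with the largest $\theta$ that keeps it nonnegative. Since $x_i=0$ and $t$ vanishes on $B\setminus\{i\}$, complementarity is preserved. If $s_i$ is still positive, some $j\notin B$ has $t_j>0$ and $s_j=0$. Exchange $i$ and $j$; the new basis still contains the support of $x$. Each move reduces the number of positive entries of $s_B$ by one. After at most $m$ moves, $s_B=0$ and $B$ is optimal over $K$.

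At all times $x$ is determined by $B$ and its non-basic coordinates, and $s$ is determined by $B$ and $s_B$. Each of these coordinates is zero or has its initial value. By Cramer's rule, all degrees remain $O(mp)$.

Maintain $\det A_B$, the adjugate of $A_B$ and the vector $b-\sum_{j\notin B}A_jx_j$. A move of the first kind then takes $O(m^2)$ polynomial operations, and a move of the second kind takes $O(mn)$. Including the choice of the first basis, there are $O(m^2n)$ polynomial operations, each of cost $\tilde O(mp)$.

□

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140-178.

[2] K. Avrachenkov, R. S. Burachik, J. A. Filar and V. Gaitsgory, *Constraint augmentation in pseudo-singularly perturbed linear programs*, Math. Program., 132 (2012), pp. 179-208.

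[3] B. Beckermann and G. Labahn, *A uniform approach for the fast computation of matrix-type Padé approximants*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 804-823.

[4] G. Bresler, C. Guo and Y. Polyanskiy, *Linear programs with polynomial coefficients and applications to 1D cellular automata*, arXiv:2204.06357, 2022.

[5] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program., 153 (2015), pp. 687-713.

[6] J. Edmonds, *Systems of distinct representatives and linear algebra*, J. Res. Nat. Bur. Standards, 71B (1967), pp. 241-245.

[7] G. Farina, N. Gatti and T. Sandholm, *Practical exact algorithm for trembling-hand equilibrium refinements in games*, Advances in Neural Information Processing Systems, 31 (2018).

[8] J. A. Filar, E. Altman and K. E. Avrachenkov, *An asymptotic simplex method for singularly perturbed linear programs*, Oper. Res. Lett., 30 (2002), pp. 295-307.

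[9] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.

[10] A. M. Gleixner, D. E. Steffy and K. Wolter, *Iterative refinement for linear programming*, INFORMS J. Comput., 28 (2016), pp. 449-464.

[11] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 53-97.

[12] Y. Huang, *A canonical form for pencils of matrices with applications to asymptotic linear programs*, Linear Algebra Appl., 234 (1996), pp. 97-123.

[13] R. G. Jeroslow, *Asymptotic linear programming*, Oper. Res., 21 (1973), pp. 1128-1141.

[14] B. F. Lamond, *An efficient basis update for asymptotic linear programming*, Linear Algebra Appl., 184 (1993), pp. 83-102.

[15] Y. Li, J. Tang and C. Fang, *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.

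[16] N. Megiddo, *On finding primal- and dual-optimal bases*, ORSA J. Comput., 3 (1991), pp. 63-65.

[17] P. Ohlmann, *The GKK algorithm is the fastest over simple mean-payoff games*, Proc. CSR 2022, Springer.

[18] OpenAI, preprint on a strongly polynomial algorithm for linear programming, 2026, as described in [15].

[19] A. A. Pervozvanskii and V. G. Gaitsgori, *Theory of Suboptimal Decisions*, Kluwer, Dordrecht, 1988.
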